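# A short proof of the Sahu–Singh convergence theorem for the inertial normal S-type Tseng extragradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu and Singh established weak convergence of an inertial normal S-type Tseng extragradient algorithm for solvable variational inequalities in Hilbert spaces. Their theorem concerns pseudo-monotone Lipschitz operators, under a sequential weak continuity assumption and restrictions on the parameters. We give a short, self-contained proof. One nonnegative energy replaces the usual three-stage analysis of the inertial term, and one point on a segment replaces the usual perturbation argument for weak cluster points. Under their remaining assumptions, the inertial parameters need not be non-decreasing, and pseudo-monotonicity is needed only on the feasible set.

**Mathematics Subject Classification.** 47J20, 47J25, 65K15.

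**Keywords.** Variational inequality, pseudo-monotone operator, Tseng's method, inertial algorithm.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$, and let $A:X\to X$ be $L$-Lipschitz continuous. The variational inequality problem asks for $p\in C$ such that

$$\langle Ap,v-p\rangle\ge 0\quad\text{for all } v\in C. \tag{1.1}$$

We write $\Omega$ for its solution set. For monotone $A$, Korpelevich [8] solved (1.1) with two projections per step. Tseng [15] used only one, by iterating the map $T$ given by

$$Jz=P_C(z-\mu Az),\qquad Tz=Jz-\mu(AJz-Az),\qquad 0<\mu<1/L. \tag{1.2}$$

Vuong [16], and Boţ, Csetnek and Vuong [4], proved weak convergence of these two methods for pseudo-monotone, sequentially weak-to-weak continuous operators.

Sahu and Singh [14] combined (1.2) with inertial extrapolation [1, 12] and the normal S-iteration [13]:

$$\begin{cases} z_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=(1-\beta_n)z_n+\beta_nTz_n,\\ x_{n+1}=Ty_n.\end{cases} \tag{1.3}$$

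Their main result [14, Theorem 3.4] states that $\{x_n\}$ converges weakly to a point of $\Omega$ when $A$ is pseudo-monotone, $\Omega\ne\emptyset$, $T$ is sequentially weak-to-weak continuous, and the parameters satisfy conditions (D1) and (D2), recalled in Section 3. Their proof uses weak continuity of $A$ rather than of $T$. We prove the theorem under either assumption.

The shortest earlier route that we know combines the inertial Krasnoselskii–Mann analysis of Maulén, Fierro and Peypouquet [9] (see also [5, 7]) with the cluster point argument of [4, 16]. We simplify both parts.

*The inertial term.* The proofs in [5, 9, 14] follow Alvarez and Attouch [1] and have three stages. First, monotonicity of $\{\alpha_n\}$ is used to show that an energy containing a negative multiple of $\|x_{n-1}-p\|^2$ decreases. Next, a separate argument bounds this energy from below. Finally, a second recursion, for the positive parts of the increments of $\|x_n-p\|^2$, shows that $\|x_n-p\|$ converges. We put a positive part *inside* the energy. The energy is then nonnegative by definition, and a single inequality does the work of all three stages (Proposition 3.4).

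*Weak cluster points.* The proofs in [4, 14] choose tolerances $\epsilon_k$, extract a further subsequence, and perturb the test point by $\epsilon_kAu_k/\|Au_k\|^2$. They then pass to the limit and invoke Minty's lemma. This requires pseudo-monotonicity outside $C$, and zeros of $A$ must be set aside. We use one fixed test point in $C$, and none of these steps is needed (Proposition 3.3).

Several ingredients are not ours. Proposition 3.2 is Tseng's estimate, in the pseudo-monotone form of [4]. The two elementary estimates that open the proof of Proposition 3.4, and the idea of taking positive parts, come from the analysis begun in [1]. The threshold in that proposition is the known one for constant parameters [9, (18)]. Non-monotone inertial parameters have been treated by other means, for instance in [2]. Testing along a segment is the device of Minty [10], familiar also from Brezis' theory [6]. Our contribution is the energy (3.8) and the direct use of the segment in Proposition 3.3; we have not seen either in this form.

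Section 2 lists the standard facts that we use. Section 3 contains the complete proof. Section 4 compares the parameter conditions on an example, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $[r]_+=\max\{r,0\}$.

**Definition 2.1.** An operator $A:X\to X$ is

1. *pseudo-monotone on $C$* if, for all $x,y\in C$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
2. *sequentially weak-to-weak continuous* if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$.

We use the following textbook facts [3]. The set $C$ is weakly closed. The metric projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\,P_Cx-v\rangle\ge0\quad\text{for all }x\in X,\ v\in C. \tag{2.1}$$

For all $x,y\in X$ and $t\in\mathbb R$,

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.2}$$

**Lemma 2.2** (Opial [11]). *Let $\emptyset\ne S\subset X$. Suppose that $\|x_n-p\|$ has a finite limit for every $p\in S$, and that every weak sequential cluster point of $\{x_n\}$ lies in $S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

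*Proof.* The sequence is bounded, so it suffices to show that any two cluster points $p,p'$ coincide. The quantity $2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$ converges. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. □

## 3. Main results

Throughout this section, $A:X\to X$ is $L$-Lipschitz continuous and pseudo-monotone on $C$, and $J,T$ are given by (1.2). Set

$$\theta=\mu L\in(0,1),\qquad L^*=(1+\theta)^2+\theta.$$

Since $J=P_C(I-\mu A)$ and $T=(I-\mu A)J+\mu A$, the map $T$ is $L^*$-Lipschitz continuous.

**Algorithm 3.1** ([14]). Choose $x_0,x_1\in X$, $\{\alpha_n\}\subset[0,1)$ and $\{\beta_n\}\subset(0,1)$. For $n\ge1$, define $z_n$, $y_n$ and $x_{n+1}$ by (1.3).

The parameter conditions of [14] are as follows.

**(D1)** $\{\alpha_n\}\subset[0,\alpha]$ is non-decreasing, where $0\le\alpha<1$.

**(D2)** There are $\beta,\sigma,\delta>0$ such that, with

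$$q=1+\beta^{-2},\qquad M=\alpha(1+\alpha)+\sigma,\qquad K=2qL^{*2}M+\alpha\delta(1-\beta),$$

we have

$$\delta>\frac{2q\alpha L^{*2}M}{1-\alpha^2(1-\beta)}\qquad\text{and}\qquad \beta\le\beta_n\le\frac{\delta-\alpha K}{\delta(1+K)}\quad\text{for all }n.$$

We shall only need the following consequence of them (see Proposition 3.5).

**(H)** There are $\alpha\in[0,1)$ and $\kappa>0$ such that $\kappa(1-\alpha)^2>\alpha(1+\alpha)$ and, for all $n$,

$$0\le\alpha_n\le\alpha,\qquad \beta_n(1-\beta_n)\ge\kappa(1+\beta_nL^*)^2.$$

**Proposition 3.2.** *Let $z\in X$ and $u=Jz$. Then*

$$\|z-Tz\|\ge(1-\theta)\|z-u\|, \tag{3.1}$$

$$\langle z-Tz,u-v\rangle\ge\mu\langle Au,u-v\rangle\quad\text{for all }v\in C, \tag{3.2}$$

$$\|Tz-p\|\le\|z-p\|\quad\text{for all }p\in\Omega. \tag{3.3}$$

*Proof.* We have $\|Tz-u\|=\mu\|Au-Az\|\le\theta\|z-u\|$, which gives (3.1). Since $z-Tz=(z-\mu Az-u)+\mu Au$, inequality (3.2) follows from (2.1). If $p\in\Omega$, then $\langle Au,u-p\rangle\ge0$ by pseudo-monotonicity. So (3.2) gives

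$$\|Tz-p\|^2-\|z-p\|^2=\|Tz-u\|^2-\|z-u\|^2-2\langle z-Tz,u-p\rangle\le0.\qquad\square$$

**Proposition 3.3.** *Suppose that $T$ or $A$ is sequentially weak-to-weak continuous. If $z_k\rightharpoonup x^*$ and $z_k-Tz_k\to0$, then $x^*\in\Omega$.*

*Proof.* Put $u_k=Jz_k\in C$. By (3.1), $u_k\rightharpoonup x^*$, so $x^*\in C$.

If $T$ is sequentially weak-to-weak continuous, then $Tx^*=x^*$. Hence $Jx^*=x^*$ by (3.1), and (3.2) with $z=x^*$ shows that $x^*\in\Omega$.

Now let $A$ be sequentially weak-to-weak continuous, and suppose that $\langle Ax^*,x^*-v\rangle>0$ for some $v\in C$. By continuity there is $t\in(0,1)$ such that $s=x^*+t(v-x^*)\in C$ satisfies $\langle As,x^*-v\rangle>0$. Then

$$\langle As,u_k-s\rangle\to t\langle As,x^*-v\rangle>0.$$

For large $k$, pseudo-monotonicity therefore gives $\langle Au_k,u_k-s\rangle\ge0$, and so by (3.2)

$$\frac1\mu\langle z_k-Tz_k,u_k-v\rangle\ \ge\ \langle Au_k,u_k-v\rangle\ \ge\ \langle Au_k,s-v\rangle.$$

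The left side tends to $0$, while the right side tends to $(1-t)\langle Ax^*,x^*-v\rangle>0$. This is a contradiction. □

**Proposition 3.4.** *Let $0\le\alpha_n\le\alpha<1$ and $\varepsilon:=\kappa(1-\alpha)^2-\alpha(1+\alpha)>0$. Let $\{x_n\}$ be any sequence in $X$, and put $z_n=x_n+\alpha_n(x_n-x_{n-1})$. If $p\in X$ satisfies*

$$\|x_{n+1}-p\|^2+\kappa\|x_{n+1}-z_n\|^2\le\|z_n-p\|^2\quad\text{for all }n\ge1, \tag{3.4}$$

*then $x_n-x_{n-1}\to0$ and $\|x_n-p\|$ has a finite limit.*

*Proof.* Put $a_n=\|x_n-p\|^2$, $d_n=\|x_n-x_{n-1}\|^2$ and $c=\kappa(1-\alpha)$. By (2.2),

$$\|z_n-p\|^2=a_n+\alpha_n\big(a_n-a_{n-1}+(1+\alpha_n)d_n\big). \tag{3.5}$$

Convexity of $\|\cdot\|^2$, applied to $x_{n+1}-x_n=\alpha_n(x_n-x_{n-1})+(1-\alpha_n)\frac{x_{n+1}-z_n}{1-\alpha_n}$, gives

$$c\,d_{n+1}\le\alpha_nc\,d_n+\kappa\|x_{n+1}-z_n\|^2. \tag{3.6}$$

Define $g_n=[\,a_n-a_{n-1}+(1+\alpha+c)d_n\,]_+$. Adding (3.4), (3.5) and (3.6), we get $a_{n+1}-a_n+c\,d_{n+1}\le\alpha g_n$. Hence

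$$a_{n+1}\le a_n+\alpha g_n-c\,d_{n+1},\qquad g_{n+1}\le\alpha g_n+(1+\alpha)d_{n+1}. \tag{3.7}$$

Multiply the first inequality by $1-\alpha$, the second by $\alpha$, and add. We find that

$$E_n:=(1-\alpha)a_n+\alpha g_n\ge0\qquad\text{satisfies}\qquad E_{n+1}\le E_n-\varepsilon d_{n+1}. \tag{3.8}$$

So $\{E_n\}$ converges, $\{x_n\}$ is bounded and $d_n\to0$. Consequently $a_n-a_{n-1}=\langle x_n-x_{n-1},x_n+x_{n-1}-2p\rangle\to0$. Thus $g_n\to0$, and $a_n=(E_n-\alpha g_n)/(1-\alpha)$ converges. □

**Proposition 3.5.** *Conditions* (D1) *and* (D2) *imply* (H), *with $\kappa=M/(1-\alpha)^2$.*

*Proof.* We have $\kappa(1-\alpha)^2=M>\alpha(1+\alpha)$. Fix $n$, and put $b=\beta_n$ and $r=\alpha+\delta b>0$. The upper bound on $b$ in (D2) reads $K\le\delta(1-b)/r$, and $b\ge\beta$ gives $K\ge2qL^{*2}M+\alpha\delta(1-b)$. Since $\delta b=r-\alpha$ and $r+1/r\ge2$,

$$2qL^{*2}Mb\le(1-b)(r-\alpha)\Big(\frac1r-\alpha\Big)\le(1-b)(1-\alpha)^2. \tag{3.9}$$

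Also $(1+bL^*)^2\le2(1+b^2L^{*2})\le2qL^{*2}b^2$, because $b\ge\beta$ and $L^*\ge1$. Together these give $M(1+bL^*)^2\le b(1-b)(1-\alpha)^2$. □

We can now prove the theorem of Sahu and Singh.

**Theorem 3.6.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$. Let $A:X\to X$ be $L$-Lipschitz continuous and pseudo-monotone on $C$, with $\Omega\ne\emptyset$, and let $0<\mu<1/L$. Suppose that $T$ or $A$ is sequentially weak-to-weak continuous. If the parameters satisfy* (D1) *and* (D2), *or more generally* (H), *then the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $\Omega$.*

*Proof.* By Proposition 3.5 we may assume (H). Let $p\in\Omega$. By (3.3) and (2.2),

$$\|x_{n+1}-p\|^2\le\|y_n-p\|^2\le\|z_n-p\|^2-\beta_n(1-\beta_n)\|z_n-Tz_n\|^2. \tag{3.10}$$

Moreover,

$$\|x_{n+1}-z_n\|\le\|Ty_n-Tz_n\|+\|Tz_n-z_n\|\le(1+\beta_nL^*)\|z_n-Tz_n\|.$$

By (H), these two estimates give (3.4). Proposition 3.4 shows that $\|x_n-p\|$ converges and that $z_n-x_n\to0$. In particular, $\|z_n-p\|$ and $\|x_{n+1}-p\|$ have the same limit. Since $\beta_n(1-\beta_n)\ge\kappa$, (3.10) forces $z_n-Tz_n\to0$.

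Every weak sequential cluster point of $\{x_n\}$ is also one of $\{z_n\}$, so it lies in $\Omega$ by Proposition 3.3. Lemma 2.2 completes the proof. □

The version without inertia, [14, Theorem 3.5], follows as well.

**Theorem 3.7.** *Let $C$, $A$, $\mu$ and $T$ be as in Theorem 3.6, and let $\alpha_n=0$ for all $n$. If $\inf_n\beta_n(1-\beta_n)>0$, which holds under* (D2), *then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Under (D2) the infimum is positive by Proposition 3.5. Whenever it is positive, (H) holds with $\alpha=0$ and $\kappa=\inf_n\beta_n(1-\beta_n)/(1+L^*)^2$. □

## 4. An example

The algorithm is unchanged, so we refer to [14] for numerical experiments and only compare the parameter conditions.

**Example 4.1.** Let $\mu L=0.1$, so that $L^*=1.31$, and let $\beta_n=1/4$ for all $n$. Condition (H) holds with $\kappa=0.105$ for every sequence $\{\alpha_n\}\subset[0,0.08]$, monotone or not. Under (D2) we have $q\ge17$, and (3.9) forces $\alpha<0.052$. Hence (H) is strictly weaker than (D1) and (D2).

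Both sets of conditions require small inertia, since (H) implies $\alpha<\kappa\le1/4$. In particular, neither covers the value $\alpha_n=0.4$ used in the experiments of [14].

## 5. Conclusions

The convergence theorem of [14] follows from Tseng's estimate, the energy inequality (3.8), a one-point test for cluster points, and Opial's lemma. The same proof allows (H) in place of (D1) and (D2), and it uses pseudo-monotonicity only on $C$. Proposition 3.4 does not involve the operator $A$, so it applies to any inertial scheme satisfying (3.4) with the stated bounds on the parameters.
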